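# How Rarely May Sensors Fuse? The Exact Worst-Case Error of Continuous-time Distributed Least Squares Under White Noise and Linearly Growing Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the accuracy of the continuous-time distributed least squares (LS) algorithm of Zhu and Liu depends on the instants $t_1<t_2<\cdots$ at which the sensors fuse their statistics. We consider a fixed connected network, independent Wiener noises, and adapted regressors whose total energy and collective excitation grow linearly. For every deterministic sequence of instants, we determine the worst-case almost sure error of each sensor, including the constant. In particular, with at least two unknown parameters, convergence is guaranteed if and only if $\log t_{k+D}=o(t_k)$, where $D$ is the diameter of the network. The least number of fusions in $[0,T]$ is therefore $D\log^*T+O(1)$. For every stabilizable ARX plant, we also construct a noise-dependent stabilizing feedback under which centralized LS converges, while the distributed algorithm fails for every sequence of instants that violates this condition, even a data-dependent one.

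## 1 Introduction

Distributed estimation allows a network to identify a parameter that none of its sensors can identify alone. Communication is usually more expensive than measurement, and several algorithms have been designed to work at a decaying communication rate (cf., Fellouris, 2012; Sahu et al., 2018; He et al., 2021). These works treat scalar parameters or algorithms of stochastic approximation type.

For LS with feedback regressors, Xie et al. (2021) diffused both the estimates and the information matrices. They obtained a network version of the bound $O(\log\lambda_{\max}/\lambda_{\min})$ of Lai and Wei (1982) for the squared error. Gan et al. (2026) extended this theory to models of growing dimension. Liu and Li (2018) showed that diffusing the estimates alone can cause divergence. In all three papers the sensors communicate after every observation.

The continuous-time algorithm of Zhu and Liu (2023) separates the two operations. Each sensor adapts continuously, and fusion takes place at instants $t_k$ that the user is free to choose. If energy and collective excitation grow linearly, their bound for the squared error on $[t_n,t_{n+1})$ is
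$$O\big(\log t_{n+1}/t_{n+1-D}\big).\tag{1}$$
The numerator is evaluated $D$ fusions later than the denominator. One may suspect that this lag is an artifact of the proof. The pooled data are well conditioned, and every sensor receives unbounded information however sparse the instants are. To our knowledge, it has not been asked whether waiting too long between fusions can destroy convergence, or which error a given sequence of instants really guarantees.

The closest earlier results concern a single sensor. Example 1 of Lai and Wei (1982) shows that feedback can bias LS, and our constructions develop that example. Khamaru et al. (2021) and Lattimore (2023) show that logarithmic losses are unavoidable, up to constants, in adaptive regression. Whitehouse et al. (2023) give upper bounds involving an iterated logarithm and the logarithm of a condition number. These results do not identify the constant or the effect of the network.

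The main contributions are as follows. They concern independent Wiener noises, a fixed connected network with self-loops, and the linear growth just described.

1. For every deterministic sequence of instants, we give an explicit almost sure error bound for each sensor, and we construct adapted regressors that attain it, constant included (Theorems 1 and 2). This sharpens (1) even for periodic fusion.
2. For two or more parameters, we prove that the condition $\log t_{k+D}=o(t_k)$, which is sufficient by (1), is also necessary. Hence $D\log^*T+O(1)$ fusions in $[0,T]$ are necessary and sufficient to guarantee convergence (Theorem 3).
3. We show that the failure occurs in every stabilizable ARX plant under a suitable noise-dependent feedback. No triggering rule can then beat the same condition (Theorem 4).

Section 2 describes the model and the algorithm. Section 3 establishes the exact error. Section 4 contains examples, including the closed-loop one, and Section 5 concludes.

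## 2 Problem Formulation

### 2.1 Some Preliminaries

#### 2.1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for the $l$-th unit vector, and $x^+=\max(x,0)$. The relation $x_n\asymp x_n'$ means that the ratio stays between two positive constants. The integer $\log^*T$ is the number of times the natural logarithm must be applied to $T$ to reach a value at most $1$.

#### 2.1.2 Graph Theory

The network is an undirected connected graph on $N\ge2$ sensors. Its weight matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, and $a_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are adjacent. Let $a_{ij}^{(l)}$ be the entries of $\mathcal A^l$, so that $a_{ij}^{(l)}>0$ exactly when $l\ge{\rm dist}(i,j)$.

We fix a sensor $i$ and put
$$D_i=\max_j{\rm dist}(i,j),\qquad \mu_l=\min_j a_{ij}^{(l)}.$$
The diameter is $D=\max_iD_i$. Since the columns of $\mathcal A$ sum to one,
$$\mu_l=0\ \ (l<D_i),\qquad 0<\mu_{D_i}\le\mu_{D_i+1}\le\cdots\le 1/N .\tag{2}$$
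Since $a_{ij}^{(l)}\to1/N$ geometrically,
$$V:=\sum_{j}\sum_{l\ge0}\big|a_{ij}^{(l+1)}-a_{ij}^{(l)}\big|<\infty,\qquad \inf_l a_{ii}^{(l)}>0.\tag{3}$$

#### 2.1.3 Continuous-Time Martingale

**Lemma 1** (cf., Revuz and Yor, 1999).

(a) A continuous nonnegative supermartingale starting from $1$ reaches the level $x$ with probability at most $1/x$.

(b) If $M$ is a scalar continuous local martingale with $M(0)=0$ and $\langle M\rangle_\infty\le v$, then $P(\sup_t|M(t)|\ge x)\le2e^{-x^2/(2v)}$.

(c) Every scalar continuous local martingale satisfies $M(t)=O\big(1+\sqrt{\langle M\rangle_t\log\log(\langle M\rangle_t+e)}\big)$ a.s.

### 2.2 Distributed LS Algorithm

Sensor $j$ observes $\phi_j$ and $y_j$, where
$$dy_j(t)=\phi_j^T(t)\theta\,dt+dw_j(t),\qquad\theta\in\mathbb R^m.\tag{4}$$
Here $(w_1,\dots,w_N)$ is a standard $N$-dimensional Wiener process with respect to a filtration $\{\mathcal F_t\}$. The regressors are progressively measurable with locally square integrable paths. This is the regression model of Zhu and Liu (2023) with white noise that is independent across sensors. Their algorithm then reads as follows.

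> **Algorithm 1.** Choose deterministic initial values $\theta_j(0)$ and $P_j(0)>0$, and a *schedule* $0=t_0<t_1<\cdots$ with $t_k\to\infty$.
>
> **Step 1: Adaptation.** On $[t_k,t_{k+1})$,
> $$d\theta_j=P_j\phi_j(dy_j-\phi_j^T\theta_j\,dt),\qquad dP_j=-P_j\phi_j\phi_j^TP_j\,dt.$$
> **Step 2: Diffusion.** At $t_{k+1}$, replace $(P_j^{-1},P_j^{-1}\theta_j)$ by $\sum_la_{jl}(P_l^{-1},P_l^{-1}\theta_l)$.

Put $Q_j=P_j^{-1}$ and $\tilde\theta_j=\theta_j-\theta$. Define the weights $\rho_{n,j}(s)=a_{ij}^{(n-k)}$ for $s\in[t_k,t_{k+1})$ and $0\le k\le n$. For $s<t_{n+1}$, let
$$M_n(s)=\sum_j\int_0^s\rho_{n,j}\phi_j\,dw_j,$$
$$A_n(s)=\sum_j\int_0^s\rho_{n,j}\phi_j\phi_j^T\,dt,\qquad C_n(s)=\sum_j\int_0^s\rho_{n,j}^2\phi_j\phi_j^T\,dt.$$
Thus $C_n$ is the quadratic variation of $M_n$. Step 1 gives $dQ_j=\phi_j\phi_j^Tdt$ and $d(Q_j\tilde\theta_j)=\phi_jdw_j$. By induction on $n$, for $t\in[t_n,t_{n+1})$,
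$$\begin{aligned}Q_i(t)&=\sum_ja_{ij}^{(n)}Q_j(0)+A_n(t),\\ Q_i(t)\tilde\theta_i(t)&=\sum_ja_{ij}^{(n)}Q_j(0)\tilde\theta_j(0)+M_n(t).\end{aligned}\tag{5}$$

## 3 Performance Analysis of Algorithm 1

In this section the schedule is deterministic and otherwise arbitrary.

**Assumption 1 (Linear Growth).** For a constant $\alpha>0$, almost surely,
$$R(t):=\sum_j\int_0^t\|\phi_j\|^2ds=O(t),\qquad \liminf_{t\to\infty}\frac1t\lambda_{\min}\Big(\sum_j\int_0^t\phi_j\phi_j^Tds\Big)\ge\alpha .$$

**Remark 1.** Assumption 1 holds for bounded regressors that satisfy the cooperative persistent excitation (PE) condition $\sum_j\int_t^{t+T_0}\phi_j\phi_j^Tds\ge\alpha T_0I$ for all $t$. Under Assumption 1, centralized LS has squared error $O(\log\log t/t)$, by Lemma 1(c).

We now define the quantity that will turn out to be the exact worst-case error. During $[t_n,t_{n+1})$, sensor $i$ has received the data of *all* sensors only up to time $\tau_n=t_{n+1-D_i}$. Put
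$$L_n=(m-1)\log\frac{t_{n+1}}{\tau_n},\qquad \Lambda_n(\gamma)=\alpha\sum_{k=0}^n\mu_{n-k}(1-\gamma\mu_{n-k})(t_{k+1}-t_k).$$

Fix an infinite set $\mathcal N$ of indices $n$ at which the error is examined. The main case is that of all large $n$. Let $T_1<T_2<\cdots$ be those numbers $T\in\{2,4,8,\dots\}$ for which $[T/2,T)$ contains some $\tau_n$ with $n\in\mathcal N$. For such $n$, put $h_n=\log K$ when $\tau_n\in[T_K/2,T_K)$. Then $h_n\to\infty$ and $h_n\le\log\log\tau_n+O(1)$. For large $n\in\mathcal N$, define
$$r_n^2=\min_{0<\gamma\le1}\frac{L_n+2h_n/\gamma}{4\Lambda_n(\gamma)}.\tag{6}$$
By (2), for $0\le\gamma\le1$,
$$\tfrac12\alpha\mu_{D_i}\tau_n\le\Lambda_n(\gamma)\le\alpha\tau_n,\qquad\text{hence}\qquad \tau_nr_n^2\asymp L_n+h_n\to\infty.\tag{7}$$

**Remark 2.** The number $\Lambda_n(0)$ is, asymptotically, the least information that sensor $i$ can have received. The term $L_n$ measures the bias that feedback can build up after time $\tau_n$. The term $h_n$ accounts for random fluctuations. Counting occupied dyadic intervals is the device used by Weber (1990) for the law of the iterated logarithm along subsequences.

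We need three lemmas. They replace the usual Lyapunov function $\tilde\theta_i^TQ_i\tilde\theta_i$ by
$$F_n(x,s)=x^TM_n(s)-x^TA_n(s)x .$$
Note that $2F_n(x,s)$ is the weighted log-likelihood ratio of $\theta+2x$ against $\theta$.

**Lemma 2.**

(a) There is a constant $C_0$ such that $F_n(x,t)\ge-C_0\|x\|$ whenever $t\in[t_n,t_{n+1})$ and $x=c\tilde\theta_i(t)$ with $0\le c\le1$.

(b) Under Assumption 1, almost surely and uniformly in $\gamma\in[0,1]$ and $s\in[\tau_n,t_{n+1})$,
$$A_n(s)-\gamma C_n(s)\ge\big(\Lambda_n(\gamma)-o(\tau_n)\big)I .$$

**Proof.** (a) We have $x^TQ_i\tilde\theta_i-x^TQ_ix=(c-c^2)\tilde\theta_i^TQ_i\tilde\theta_i\ge0$. Now use (5), where the initial terms are bounded and $Q_i\ge A_n$.

(b) Let $\rho=\min_j\rho_{n,j}$. The weights sum to one and $N\ge2$, so $\rho_{n,j}+\rho\le1$. Therefore
$$\rho_{n,j}(1-\gamma\rho_{n,j})-\rho(1-\gamma\rho)=(\rho_{n,j}-\rho)\big(1-\gamma(\rho_{n,j}+\rho)\big)\ge0 .$$
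By (2), the function $\rho(1-\gamma\rho)$ is nonincreasing in time and vanishes from $\tau_n$ on. It thus equals $\sum_kc_k1_{[0,t_k)}$, where $c_k\ge0$, $\sum_kc_k\le1$, and the sum is over $t_k\le\tau_n$. Assumption 1 gives $\sum_j\int_0^{t_k}\phi_j\phi_j^Tds\ge(\alpha t_k-o(\tau_n))I$ uniformly in these $k$. Since $\alpha\sum_kc_kt_k=\Lambda_n(\gamma)$, the claim follows. ∎

The next lemma controls all the weight functions with one supermartingale. It uses the method of mixtures (cf., Robbins and Siegmund, 1970; de la Peña et al., 2004).

**Lemma 3.** Fix $B>0$ and $\eta\in(0,1)$, and let $\Omega_B$ be the event that $R(t)\le Bt$ for all large $t$. There are continuous nonnegative supermartingales $\mathcal U_K$ with $\mathcal U_K(0)=1$ and the following property. Almost surely on $\Omega_B$, for all large $K$,
$$\log\mathcal U_K(s)\ge z^TM_n(s)-\tfrac12z^TC_n(s)z-C_1\sqrt\eta\,\big(T_K\|z\|^2+\log K\big)$$
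for all $n$, all $z\in\mathbb R^m$ and all $s<\min(T_K,t_{n+1})$. The constant $C_1$ depends only on $m$ and $V$.

**Proof.** Write $T=T_K$, $J=\lceil B/\eta\rceil+1$ and $\beta=\eta T/J$. Define the stopping times $\sigma_l=\inf\{s:R(s)\ge l\eta T\}$. On $\Omega_B$ we have $\sigma_J>T$ for large $K$. For $0\le l<J$, let
$$M_{jl}(s)=\int_0^s1_{[\sigma_l,\sigma_{l+1})}\phi_j\,dw_j .$$
These martingales are mutually orthogonal, and their quadratic variations $G_{jl}$ satisfy $\sum_j{\rm tr}\,G_{jl}\le\eta T$. By Lemma 1(b) and the Borel–Cantelli lemma, almost surely for large $K$,
$$\max_{j,l}\sup_s\|M_{jl}(s)\|\le2\sqrt{m\eta T\log K}.\tag{8}$$

Let $\mathcal U_K$ be the average of $\exp\sum_{j,l}(f_{jl}^TM_{jl}-\frac12f_{jl}^TG_{jl}f_{jl})$ over independent Gaussian vectors $f_{jl}$ with mean zero and covariance $\beta^{-1}I$. Gaussian integration gives
$$\log\mathcal U_K=\max_f\sum_{j,l}\Big(f_{jl}^TM_{jl}-\tfrac12f_{jl}^T(G_{jl}+\beta I)f_{jl}\Big)-\tfrac12\sum_{j,l}\log\det(I+G_{jl}/\beta).$$
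The last sum is at most $J^2$, which is below $\sqrt\eta\log K$ for large $K$.

In the maximum, take $f_{jl}=\rho_{n,j}(\sigma_l)z$ if $\sigma_l\le s$, and $f_{jl}=0$ otherwise. Then $\beta\sum\|f_{jl}\|^2\le\eta T\|z\|^2$. By (3), the jumps of $\rho_{n,1},\dots,\rho_{n,N}$ have total absolute size at most $V$. Summing over these jumps and using (8), we obtain
$$\Big|z^TM_n(s)-\sum f_{jl}^TM_{jl}(s)\Big|\le4V\|z\|\sqrt{m\eta T\log K},$$
$$\Big|z^TC_n(s)z-\sum f_{jl}^TG_{jl}(s)f_{jl}\Big|\le2V\eta T\|z\|^2.$$
The inequality $2\|z\|\sqrt{T\log K}\le T\|z\|^2+\log K$ completes the proof. ∎

For the lower bounds, we partition a regressor as $\phi=(\psi^T,u)^T$ with $u$ scalar. For a positive definite matrix $Q$, the last coordinate of $Q^{-1}(X^T,Y)^T$ is $\mathsf N/\mathsf G$, where
$$Q=\begin{pmatrix}H&g\\g^T&\chi\end{pmatrix},\qquad\mathsf N=Y-g^TH^{-1}X,\qquad\mathsf G=\chi-g^TH^{-1}g>0.\tag{9}$$
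The discrete-time recursions for $\mathsf N$ and $\mathsf G$ are classical (cf., Lai et al., 1979).

**Lemma 4.** Suppose that $dQ=\phi\phi^Tdt$, $dX=\psi\,dw$ and $dY=u\,dw$, where $w$ is a scalar Wiener process. If $u=\psi^TH^{-1}(g-X/(2r))$ for a constant $r>0$, then
$$4r\,d(\mathsf N-r\mathsf G)=d\log\det H-d(X^TH^{-1}X).$$

**Proof.** Put $v=u-\psi^TH^{-1}g$ and $\zeta=\psi^TH^{-1}X$. Then $d(H^{-1}g)=H^{-1}\psi v\,dt$, and the Ito formula gives
$$d\mathsf G=v^2dt,\qquad d\mathsf N=v(dw-\zeta\,dt),$$
$$d(X^TH^{-1}X)=2\zeta\,dw-\zeta^2dt+d\log\det H .$$
Substituting $v=-\zeta/(2r)$ proves the identity. ∎

We can now prove the upper bound.

**Theorem 1.** Under Assumption 1, for every deterministic schedule and every infinite index set $\mathcal N$,
$$\limsup_{n\in\mathcal N}\ \sup_{t_n\le t<t_{n+1}}\frac{\|\tilde\theta_i(t)\|}{r_n}\le1\qquad a.s.\tag{10}$$

**Proof.** Fix $\varepsilon\in(0,1)$ and an integer $B$, and work on $\Omega_B$. For $n\in\mathcal N$ with $h_n=\log K$, let $\gamma$ attain the minimum in (6), and put
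$$r=(1+\varepsilon)r_n,\qquad\Xi=2\Lambda_n(\gamma)r_n^2=\tfrac12L_n+h_n/\gamma .$$
By (7), we have $\Xi\asymp\tau_nr^2\to\infty$ and $r=o(\Xi)$. Below, $C$ denotes deterministic constants that do not depend on $n$ or $\eta$, and $n$ is large.

Apply Lemma 3 with $z=2\gamma x$, for which
$$z^TM_n-\tfrac12z^TC_nz=2\gamma F_n(x,\cdot)+2\gamma x^T(A_n-\gamma C_n)x .$$
Using Lemma 2(b), $T_K\le2\tau_n$ and $h_n/\gamma\le\Xi$, we get
$$\gamma^{-1}\log\mathcal U_K(s)\ge2F_n(x,s)+2\Lambda_n(\gamma)\|x\|^2-C\sqrt\eta\,\Xi\tag{11}$$
for $\|x\|\le r$ and $\tau_n\le s<\min(T_K,t_{n+1})$.

Suppose that $\|\tilde\theta_i(t)\|\ge r$ for some $t\in[t_n,t_{n+1})$, and let $x^*=r\tilde\theta_i(t)/\|\tilde\theta_i(t)\|$. We show that, for $\eta$ small enough, one of a few supermartingales must reach $K^{1+\varepsilon}$.

*Case 1: $t_{n+1}\le T_K$.* Take $s=t$ and $x=x^*$ in (11). By Lemma 2(a),
$$\gamma^{-1}\log\mathcal U_K(t)\ge\big((1+\varepsilon)^2-C\sqrt\eta\big)\Xi\ge(1+\varepsilon)h_n/\gamma .$$
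Hence $\mathcal U_K(t)\ge K^{1+\varepsilon}$.

*Case 2: $t_{n+1}>T_K$.* Since $t_{n+1-D_i}<T_K$, this case covers at most $D_i$ indices $n$ for each $K$. Let $\pi$ be the uniform probability measure on the sphere $\|x\|=r$, and define
$$\mathcal V_n(s)=\int\exp\big(2F_n(x,s)-2F_n(x,s\wedge\tau_n)\big)\,\pi(dx).$$
The weights are at most one, so $A_n-C_n$ is nondecreasing and $\mathcal V_n$ is a supermartingale. It equals $1$ up to time $\tau_n$. Since $\gamma\le1$, the process
$$\mathcal W_n(s)=\mathcal U_K(s\wedge\tau_n)\,\mathcal V_n(s)^\gamma$$
is also a supermartingale starting from $1$.

Let $\delta^2=\eta\tau_n/t_{n+1}$, and consider the spherical cap $\|x-x^*\|\le\delta r$. Its $\pi$-measure is at least $c_m\delta^{m-1}$, where $c_m>0$ depends only on $m$. Its barycenter is $\bar x=cx^*$ with $1-\delta^2/2\le c\le1$. The mean of $\|x-\bar x\|^2$ over the cap is at most $\delta^2r^2$. The function $F_n$ is quadratic in $x$, and $\|A_n(t)\|\le Bt_{n+1}$. Jensen's inequality on the cap therefore gives
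$$\begin{aligned}\log\mathcal V_n(t)&\ge2F_n(\bar x,t)-2F_n(\bar x,\tau_n)-2Bt_{n+1}\delta^2r^2+\log(c_m\delta^{m-1})\\&\ge2F_n(\bar x,t)-2F_n(\bar x,\tau_n)-\tfrac12L_n-C\eta\,\Xi .\end{aligned}$$
Add (11) with $s=\tau_n$ and $x=\bar x$, and apply Lemma 2(a) to $\bar x$. This yields
$$\gamma^{-1}\log\mathcal W_n(t)\ge\big((1+\varepsilon)^2-C\sqrt\eta\big)\Xi-\tfrac12L_n\ge(1+\varepsilon)h_n/\gamma .$$
Hence $\mathcal W_n(t)\ge K^{1+\varepsilon}$.

By Lemma 1(a), the probability that one of the supermartingales attached to $K$ reaches $K^{1+\varepsilon}$ is at most $(1+D_i)K^{-1-\varepsilon}$. This is summable, so almost surely on $\Omega_B$ the supposition holds for only finitely many $n$. Letting $\varepsilon\to0$ and $B\to\infty$ proves (10). ∎

The next theorem shows that this bound is attained for every schedule.

**Theorem 2.** For every deterministic schedule, every infinite $\mathcal N$ and every $\alpha>0$, there are adapted regressors satisfying Assumption 1 and a cooperative PE condition for which equality holds in (10) almost surely. If $\liminf_kt_{k+1}/t_k>1$, these regressors are bounded by a deterministic constant.

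**Proof.** *Step 1: Rounds.* Take a large $n_1\in\mathcal N$. Put $\bar t_\nu=t_{n_\nu+1}$, where for $\nu\ge2$ the index $n_\nu$ is the first $n\in\mathcal N$ with $\tau_n\ge\nu\bar t_{\nu-1}$. We call $[\bar t_{\nu-1},\bar t_\nu)$ round $\nu$.

Between $n_{\nu-1}$ and $n_\nu$, the count $e^{h_n}$ increases by at least $1$ and at most $D_i+\log_2\nu+3$. Indeed, only $D_i$ instants lie in $(\tau_{n_{\nu-1}},\bar t_{\nu-1}]$, and $[\bar t_{\nu-1},\nu\bar t_{\nu-1}]$ meets at most $\log_2\nu+2$ dyadic intervals. Thus
$$\nu\le e^{h_{n_\nu}}=O(\nu\log\nu).\tag{12}$$

*Step 2: Background excitation.* Cut each $[t_k,t_{k+1})$ into pieces of length at most one, and cut each piece into $m$ equal parts. Let $\varphi=\sqrt{m\alpha}\,e_l$ on the $l$-th part.

Fix a round and write $n=n_\nu$. On each interval $[t_k,t_{k+1})$ of the round, give the regressor $\varphi$ to one sensor $j$ with $a_{ij}^{(n-k)}=\mu_{n-k}$. For $k=n$, this sensor differs from $i$. Before $\bar t_1$, give $\varphi$ to any sensor. All other regressors are zero, except as specified in Step 3. This ensures cooperative PE and the second half of Assumption 1.

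Let $Q$ and $(X^T,Y)^T$ be the contributions of the current round to $A_n$ and $M_n$. At time $t_n$ we have $Q=\Lambda I$, and $(X^T,Y)^T$ is centered Gaussian with covariance $\Gamma I$. Here
$$\Lambda=\alpha\sum_k\mu_{n-k}(t_{k+1}-t_k),\qquad\Gamma=\alpha\sum_k\mu_{n-k}^2(t_{k+1}-t_k),$$
with the sums taken over the round. Note that $\Lambda\asymp\tau_n$, $0<\Gamma\le\Lambda\le\alpha\tau_n$ and $\Lambda-\gamma\Gamma\le\Lambda_n(\gamma)$. Put
$$r^2=(1-h_n^{-1/2})r_n^2,\qquad\Delta=r\Lambda-\frac{L_n-4m}{4r},\qquad\Gamma'=\Big(\frac\Delta r-2\Gamma\Big)^+ .$$
By (7), $\Gamma'=O(\tau_n)$.

*Step 3: The regressor $\phi_i=(\psi^T,u)^T$ on $[t_n,t_{n+1})$.* On the first third of this interval, let $\psi$ run through the coordinate directions with constant norm, so that $\int\psi\psi^Tdt=\alpha t_{n+1}I$. Then $H$ is deterministic. Let
$$\kappa(t)=-\frac{X(t_n)}{2r\Lambda}-\frac1{2r}\int_{t_n}^tH^{-1}\psi\,dw_i,\qquad u=\kappa^T\psi\,1_{\{\|\kappa\|\le1\}}.$$
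If $m=1$, simply let $u=0$ on this third. On the second third, let $\psi=0$ and let $u$ be constant with $\int u^2dt=\Gamma'$. Denote the end of the second third by $t^*$.

On $[t_n,t_{n+1})$ we have $\|\phi_i\|^2\le Ct_{n+1}/(t_{n+1}-t_n)$, which proves the boundedness claim. It also shows that the energy spent in this step up to time $t$ is at most $Ct$. Since $\bar t_\nu\ge2\bar t_{\nu-1}$, we get $R(t)\le C't$ with a deterministic $C'$. Thus Assumption 1 holds.

*Step 4: The probability of a large error.* Let $\mathcal B$ be the event that $\|\kappa\|\le1$ throughout the first third and $X^TH^{-1}X\le4m$ at its end. The second moment of the martingale $\kappa$ is at most $m/(2r^2\Lambda)$, which tends to zero. The mean of $X^TH^{-1}X$ is at most $m$. By the Doob and Markov inequalities, $P(\mathcal B)\ge1/2$ for large $\nu$. For $m=1$, let $\mathcal B$ be the sure event.

On $\mathcal B$ we have $H\kappa=g-X/(2r)$ during the first third, because both sides have the same initial value and the same differential. So Lemma 4 applies there. Moreover, $\log\det H$ increases by $(m-1)\log(1+\alpha t_{n+1}/\Lambda)\ge L_n$. Consequently, on $\mathcal B$ and at time $t^*$,
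$$\mathsf N-r\mathsf G\ge\xi-r(\Lambda+\Gamma')+\frac{L_n-4m}{4r}=\xi-(\Delta+r\Gamma').$$
Here $\xi$ is the sum of $Y(t_n)$ and the integral $\int u\,dw_i$ over the second third. It is centered Gaussian with variance $\Gamma+\Gamma'$, and it is independent of $\mathcal B$.

Checking the cases $\Delta\le0$, $0<\Delta\le2r\Gamma$ and $\Delta>2r\Gamma$ separately, we find
$$\frac{\big((\Delta+r\Gamma')^+\big)^2}{2(\Gamma+\Gamma')}=\max_{0\le\gamma\le1}\big(2\gamma r\Delta-2\gamma^2r^2\Gamma\big).$$
The expression being maximized is at most $2\gamma r^2\Lambda_n(\gamma)-\gamma L_n/2+2m$. By (6), $2\gamma r_n^2\Lambda_n(\gamma)\le\gamma L_n/2+h_n$. The maximum is therefore at most $h_n-\sqrt{h_n}+2m$. The standard lower bound for Gaussian tails and (12) give
$$P\big(\mathsf N/\mathsf G\ge r\text{ at }t^*\big)\ge c\,h_n^{-1/2}e^{-h_n+\sqrt{h_n}}\ge1/\nu$$
for large $\nu$. These events depend on Wiener increments in disjoint rounds, so they are independent. Hence infinitely many of them occur almost surely.

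*Step 5: Earlier rounds are negligible.* At time $t^*$, write $Q_i=Q+Q^\circ$ and $Q_i\tilde\theta_i=(X^T,Y)^T+M^\circ$. Then $\|Q^\circ\|=O(\bar t_{\nu-1})=O(\tau_n/\nu)$. Lemma 1(b) and the Borel–Cantelli lemma give $\|M^\circ\|=O(\sqrt{\bar t_{\nu-1}\log\nu})=o(\sqrt{\tau_n})$ a.s. Since $Q\ge\Lambda I$,
$$|\mathsf N/\mathsf G|\le\big\|\tilde\theta_i+Q^{-1}(Q^\circ\tilde\theta_i-M^\circ)\big\|\le(1+o(1))\|\tilde\theta_i\|+o(r_n).$$
Together with Step 4 and Theorem 1, this gives equality in (10). ∎

We can now say how rarely the sensors may fuse.

**Theorem 3.** Let the schedule be deterministic. If $m=1$, then $\theta_i(t)\to\theta$ a.s. under Assumption 1. If $m\ge2$, the following statements hold.

1) Under Assumption 1,
$$\limsup_{t\to\infty}\|\tilde\theta_i(t)\|^2\le\frac{m-1}{4\alpha}\,\limsup_{n\to\infty}\frac{\log t_{n+1}}{\sum_{k=0}^n\mu_{n-k}(t_{k+1}-t_k)}\qquad a.s.\tag{13}$$
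Equality holds a.s. for some regressors satisfying Assumption 1, also when the right side is infinite.

2) We have $\theta_i(t)\to\theta$ a.s. for all regressors satisfying Assumption 1 if and only if
$$\log t_{k+D_i}=o(t_k).\tag{14}$$
For the whole network, the condition is $\log t_{k+D}=o(t_k)$.

3) Every schedule with $\log t_{k+D}=o(t_k)$ has at least $D\log^*T-O(1)$ instants in $[0,T]$. Some such schedule has at most $D\log^*T+O(1)$.

**Proof.** If $m=1$, then $L_n=0$ and $r_n\to0$ by (7). Now let $m\ge2$.

1) Since $\log\tau_n=o(\Lambda_n(0))$, the right side of (13) equals $\limsup_nL_n/(4\Lambda_n(0))$. For each fixed $\gamma\in(0,1)$,
$$\frac{L_n}{4\Lambda_n(0)}\le r_n^2\le\frac{L_n}{4(1-\gamma)\Lambda_n(0)}+o(1).$$
Theorem 1 and $\gamma\to0$ give (13). For equality, apply Theorem 2 to a set $\mathcal N$ along which $L_n/\Lambda_n(0)$ tends to its upper limit.

2) The denominator in (13) is of exact order $t_{n+1-D_i}$, by (7).

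3) For large $k$ we have $t_{k+D}\le e^{t_k}$. Hence $\log^*t_k\le k/D+O(1)$, which gives the lower bound. Conversely, choose $t_1<\cdots<t_D$ in $[100,101]$ and set $t_{k+D}=\exp\sqrt{t_k}$. This schedule is increasing and satisfies the condition. The numbers $x_k=\sqrt{t_k}/4$ obey $x_{k+D}=e^{2x_k}/4\ge e^{x_k}$. Hence $\log^*t_k\ge k/D-O(1)$. ∎

**Remark 3.** Under Assumption 1, the condition $\log t_{k+D}=o(t_k)$ is precisely the cooperative excitation condition of Zhu and Liu (2023), and its sufficiency is their result. Theorem 3 shows that the lag $D$ in that condition cannot be shortened on any of the networks considered here. It also shows that cooperative PE does not ensure convergence unless the schedule is restricted.

## 4 Examples

The critical schedules grow too fast to be simulated, so we give analytical examples.

### 4.1 Four Schedules

Let $m\ge2$, let $\mathcal N$ contain all large $n$, and put $\mu=\mu_{D_i}$. If $t_{k+1}/t_k\to\infty$, then $\Lambda_n(\gamma)\sim\alpha\mu(1-\gamma\mu)\tau_n$. For periodic fusion, the same relation holds with $1/N$ in place of $\mu$. Substitution into (6) gives Table 1.

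**Table 1.** Worst-case squared error under Assumption 1.

| Schedule | Asymptotic value of $r_n^2$ |
|---|---|
| $t_k=ck$ | $\dfrac{N^2}{4(N-1)}\cdot\dfrac{2\log\log t_n}{\alpha t_n}$ |
| $t_k=k!$ | $\dfrac{\log n}{4\alpha\mu\tau_n}\,\min\limits_{0<\gamma\le1}\dfrac{(m-1)D_i+2/\gamma}{1-\gamma\mu}$ |
| $t_k=2^{2^k}$ | $\dfrac{(m-1)(2^{D_i}-1)\log\tau_n}{4\alpha\mu\tau_n}$ |
| $\log t_{k+D_i}\sim ct_k$ and $t_{k+1}/t_k\to\infty$ | $\dfrac{(m-1)c}{4\alpha\mu}$ |

In the last three rows, the worst case is attained by bounded regressors. In the first row, the extremal regressors of Theorem 2 have bounded average power but contain bursts.

### 4.2 A Closed-Loop Plant

The regressors of Theorem 2 are tailored to the schedule. We now show that the failure also occurs in the plants studied by Zhu and Liu (2023), under a feedback that does not depend on the schedule.

Let $S$ be the integral operator, let $p,q\ge1$, and consider the ARX plant
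$$(1+a_1S+\cdots+a_pS^p)y_j=(b_1S+\cdots+b_qS^q)u_j+w_j .\tag{15}$$
This is (4) with $m=p+q$ and $\phi_j=(\psi_j^T,u_j)^T$, where
$$\psi_j=(y_j,\dots,S^{p-1}y_j,Su_j,\dots,S^{q-1}u_j)^T.$$
The state obeys $d\psi_j=(\mathbf F\psi_j+\mathbf Gu_j)dt+e_1dw_j$ for constant matrices $\mathbf F$ and $\mathbf G$. We call the plant stabilizable if the pair $(\mathbf F,\mathbf G)$ is stabilizable. Since the weights in (5) are step functions, (5) defines the algorithm pathwise for all schedules at once.

**Theorem 4.** For every stabilizable plant (15) and every sensor $i$, there are adapted inputs with the following properties.

1) All sensors apply the same state feedback, and one sensor adds an independent dither. The feedback gain is driven by the past of $w_i$ and converges a.s. to a stabilizing gain.

2) Assumption 1 holds for some $\alpha>0$. In particular, centralized LS converges to $\theta$.

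3) With probability one, $\theta_i(t)\not\to\theta$ simultaneously for all schedules that violate (14).

**Proof.** *Step 1: The inputs.* For $\kappa=e_p$, the matrix $\mathbf F+\mathbf G\kappa^T$ is a companion matrix that is controllable from $e_1$. Controllability from $e_1$ therefore holds for an open dense set of gains. Choose a stabilizing gain $\kappa_0$ in this set. Then choose $\delta>0$ such that, on the ball $\|\kappa-\kappa_0\|\le\delta$, controllability persists and the closed loops have a common quadratic Lyapunov function.

Let $j^*$ be a sensor at distance $D_i$ from $i$. Let $d\epsilon=-\epsilon\,dt+dw'$ with $\epsilon(0)=0$, where $w'$ is an additional independent Wiener process. Set
$$u_j=\kappa(t)^T\psi_j+1_{\{j=j^*\}}\epsilon(t),\qquad Z(t)=\int_0^t\frac{\psi_i\,dw_i}{1+s}.$$
The gain $\kappa$ starts at $\kappa_0$, follows $d\kappa=dZ$, and is reset to $\kappa_0$ whenever it reaches the boundary of the ball. Between resets, these equations are locally Lipschitz.

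Let $x_j=\psi_j$ for $j\ne j^*$, and let $x_{j^*}=(\psi_{j^*}^T,\epsilon)^T$. The Ito formula for powers of the Lyapunov function shows that all moments of $x_j$ are bounded in time. Thus $E\,{\rm tr}\langle Z\rangle_\infty<\infty$. It follows that $Z$ converges, and that the expected number of resets is at most $\delta^{-2}E\,{\rm tr}\langle Z\rangle_\infty$. So the solution exists for all time, and $\kappa(t)-\kappa_\infty=Z(t)-Z_\infty$ for all large $t$. This proves 1).

*Step 2: Excitation.* The Ito formula for the Lyapunov function and Lemma 1(c) give $\int_0^t\|x_j\|^2ds=O(t)$. The moment bounds, the Burkholder inequality on unit intervals and the Borel–Cantelli lemma give $\|x_j(t)\|^2=o(t)$.

The Ito formula for $x_jx_j^T$ now shows that $t^{-1}\int_0^tx_jx_j^Tds$ converges to the solution of the Lyapunov equation of the limiting closed loop. This solution is positive definite by controllability, uniformly over the ball of gains. In the limit, $\phi_{j^*}$ is an invertible linear image of $x_{j^*}$. This proves 2).

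*Step 3: Statistics of the individual sensors.* Put $v_j=u_j-\kappa_\infty^T\psi_j$, and define
$$H_j=\int_0^t\psi_j\psi_j^Tds,\qquad g_j=\int_0^t\psi_jv_j\,ds,\qquad\chi_j=\int_0^tv_j^2ds,$$
$$X_j=\int_0^t\psi_j\,dw_j,\qquad Y_j=\int_0^tu_j\,dw_j-\kappa_\infty^TX_j .$$
Also let $U_j(t)=\int_0^tH_j\,dZ$ and $\ell(t)=\int_0^t\|\psi_i\|^2(1+s)^{-1}ds$. By Step 2, $\ell(t)\asymp\log t$. Lemma 1(c) shows that $X_j$ and $U_j$ are $O(\sqrt{t\log\log t})$. Integrating $dZ=dX_i/(1+s)$ by parts then gives $Z(t)-Z_\infty=O(\sqrt{\log\log t/t})$.

Integration by parts also yields
$$\int_0^tdH_j(s)\,(Z(s)-Z(t))=-U_j(t),$$
$$\int_0^t\big(\psi_j^T(s)(Z(s)-Z(t))\big)^2ds=2\int_0^tU_j^TdZ+\int_0^t{\rm tr}(H_j\,d\langle Z\rangle),$$
$$\int_0^tZ^TdX_j-Z^T(t)X_j(t)=-\int_0^tX_j^TdZ-1_{\{j=i\}}\ell(t).$$
The integrals $\int U_j^TdZ$ and $\int X_j^TdZ$ have quadratic variation $O(\log t\log\log t)$, so they are $o(\log t)$. The trace term is $O(\log t)$.

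For $j\ne j^*$ we have $v_j(s)=\psi_j^T(s)(Z(s)-Z_\infty)$ for all large $s$. Replacing $Z(t)$ by $Z_\infty$ in the three identities, we obtain, for $j\ne j^*$,
$$g_j=O(\sqrt{t\log\log t}),\qquad\chi_j=O(\log t),\qquad Y_j=-1_{\{j=i\}}\ell(t)+o(\log t).\tag{16}$$
For $j^*$ we need only that $H_{j^*},g_{j^*},\chi_{j^*}$ are $O(t)$ and that $X_{j^*},Y_{j^*}$ are $o(t)$. All these estimates hold on one event of probability one, which does not involve the schedule.

*Step 4: The fused estimate.* On this event, take any schedule that violates (14). For infinitely many $n$ there is a time $t\in[t_n,t_{n+1})$ with $\tau_n=O(\log t)$.

Write (5) at such a time in the coordinates $(\psi,u-\kappa_\infty^T\psi)$, and partition it as in (9). This change of coordinates does not alter the last entry of $\tilde\theta_i$. By summation by parts and (3), each block is, up to $O(1)$, a linear combination of the statistics of Step 3 at times not exceeding $t$. The coefficients have total absolute value at most $V+1$.

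The statistics of $j^*$ enter only at times not exceeding $\tau_n$. They therefore contribute $O(\log t)$ to $g$ and $\chi$, and $o(\log t)$ to $X$ and $Y$. With (16) and the second part of (3), we obtain, for some $c>0$,
$$H\ge ctI,\qquad\|g\|+\|X\|=O(\sqrt{t\log\log t}),\qquad\chi=O(\log t),$$
$$Y=-\int_0^t\rho_{n,i}\,d\ell+o(\log t)\le-c\log t .$$
Hence $\mathsf N\le-c\log t+O(\log\log t)$ and $0<\mathsf G\le\chi=O(\log t)$. The error $\mathsf N/\mathsf G$ in the estimate of $b_1$ thus stays away from zero along these times. This proves 3). ∎

**Remark 4.** Take a sensor with $D_i=D$. In the closed loop of Theorem 4, any rule for choosing the instants that makes Algorithm 1 converge must use at least $D\log^*T-O(1)$ fusions in $[0,T]$. This includes randomized and event-triggered rules.

## 5 Concluding Remarks

For independent white noises and linearly growing excitation, we have determined the worst-case almost sure error of continuous-time distributed LS for every deterministic schedule. With two or more parameters, feedback can build a bias while a sensor waits for distant information. Exactly $D\log^*T+O(1)$ fusions are needed to guarantee that this bias vanishes.

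The lower bounds concern Algorithm 1 and not all estimators. A sensor that is sent the centralized estimate of time $\tau_n$ and ignores later data converges under every schedule. The constants of Theorems 1–3 are exact over general adapted regressors, whereas for the plants (15) we have proved only that the convergence criterion is exact. The best constant for a given plant, and the extensions to colored or spatially correlated noise, remain open.
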